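# Auditing Unfairness from Finite Samples: Stability, a Sharp Threshold, and Induced Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

The unfairness of a classifier, in the sense of Sabato, Treister and Yom-Tov, is the fraction of the population that it treats differently from a common baseline. We determine how many samples are needed to audit this quantity. Let there be $m$ sub-populations and $k$ labels, and let $d=\min\{m,k\}$. With a validation set, accuracy $\epsilon$ requires $\Theta(mk^2\ln d/\epsilon^2)$ samples whenever $\ln(mk)=O(d^{1/5})$. This is more than is needed to learn the entire distribution. For polynomially related $m$ and $k$, there is a sharp threshold at $mk^2\ln d$ samples. Below it, no test distinguishes a classifier that is fair to almost everyone from one that is unfair to almost everyone. Above it, the empirical unfairness does. Audits based on label proportions use only $2mk$ numbers, yet we show that they need $mk\,d^{1-o(1)}/\epsilon^2$ samples, up to logarithmic factors. For $m\ge k$, we characterize their sample complexity up to logarithmic factors by an extremal parameter of Ruzsa–Szemerédi graphs.

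**Keywords:** Equalized odds, fairness auditing, sample complexity, label proportions, mixture index of fit, Ruzsa–Szemerédi graphs

## 1. Introduction

A fairness audit makes a claim about a population, but it is usually calculated from a sample. Sabato and Yom-Tov (2020) and Sabato et al. (2024, 2025) developed two audits of equalized odds. The first uses the confusion matrices of a classifier to calculate its *unfairness*, also called Disparate Conditional Prediction. The second uses only the proportions of true and predicted labels in each sub-population, and calculates the *minimal unfairness* consistent with them. Both were analyzed for exact population frequencies. In this work, we ask how much data is needed before their conclusions can be trusted.

As a motivating example, suppose that a regulator audits a diagnostic classifier across districts. In the audit sample, a certain misdiagnosis occurs in most districts, but never in one of them. If the baseline allows this misdiagnosis, then all of that district's patients with the underlying condition are counted as unfairly treated. If the baseline forbids it, then every such misdiagnosis in the other districts is counted instead. Thus, one empty cell can implicate many more people than were expected to fall in it. The cell may, however, be empty by chance. Can a more careful estimator separate the two explanations?

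Let $m$ be the number of sub-populations and $k$ the number of labels, and let $d=\min\{m,k\}$. We first study stability. Sabato et al. (2025, Section 4) remark that an error in the distribution causes no larger an error in the unfairness. We show that this fails when errors are measured as fractions of the population. For $\delta\le 1/(4d)$, the largest effect of moving a $\delta$ fraction of the population is of order $\sqrt{d\delta}$.

We then study audits with a validation set of size $n$. We give an explicit confidence interval that is valid for all distributions, and prove that no estimator improves on its rate when $\ln(mk)=O(d^{1/5})$. Our first main result (Theorem 9) also locates a sharp threshold at
$$n=mk^2\ln d .$$
When $mk^2\ll n\le(1-\eta)mk^2\ln d$, the auditor knows the entire distribution up to a vanishing total variation error. Nonetheless, the auditor cannot tell whether the unfairness is below 1% or above 99%.

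Lastly, we study audits from label proportions. One might expect about $mk$ samples to suffice, since that many determine the proportions accurately. Our second main result (Theorem 11) shows that an additional factor of $d^{1-o(1)}$ is needed, up to logarithmic factors. For $m\ge k$, this factor is an extremal parameter of graphs that decompose into induced matchings. In particular, for $m=k$, aggregation saves more than a polylogarithmic factor if and only if the density in the Ruzsa–Szemerédi problem decays faster than every power of $1/\ln k$.

**Paper structure.** Section 2 reviews related work, and Section 3 defines the setting. Stability is studied in Section 4. Section 5 treats validation sets and Section 6 treats label proportions. Section 7 is a discussion. The lower bounds are proved in the appendices.

## 2. Related work

Equalized odds is due to Hardt et al. (2016). The unfairness measure and the audit from label proportions were introduced for binary classifiers by Sabato and Yom-Tov (2020), and for multiclass classifiers by Sabato et al. (2024, 2025). These works address the optimization problems involved, and do not give sampling guarantees. Statistical guarantees for audits based on performance gaps between groups are given by Monteiro Paes et al. (2023) and Cherian and Candès (2024).

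Unfairness coincides with the *mixture index of fit* of Rudas et al. (1994) for the model of conditional independence. Pearson and Lladser (2020) study a closely related quantity. Reiczigel et al. (2018) propose corrections for the bias of the empirical index. We are not aware of previous minimax rates for this index in large tables.

Estimating the total variation distance between distributions on $K$ points takes $\Theta(K/\ln K)$ samples at constant accuracy (Valiant and Valiant, 2011; Jiao et al., 2018; Canonne et al., 2022). Testing exact conditional independence is also possible with sublinear samples (Canonne et al., 2018). In contrast, we show that unfairness requires a number of samples that is superlinear in the number of cells.

Our lower bounds use priors with matching moments (Lepski et al., 1999; Wu and Yang, 2016). The priors adapt the dual polynomial for OR of Špalek (2008). Their use in Appendix B is close in spirit to the lower bounds for population recovery of De et al. (2017) and Polyanskiy et al. (2017). Graphs that decompose into induced matchings originate with Ruzsa and Szemerédi (1978). Goel et al. (2012) related them, in both directions, to matching sparsifiers, and Fei (2026) used them in lower bounds for testing edge distributions.

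## 3. Preliminaries

Let $\mathcal G$ be a set of $m\ge2$ attribute values, called *regions*, and let $\mathcal Y$ be a set of $k\ge 2$ labels. Put $d=\min\{m,k\}$ and $h=\max\{m,k\}$. We write $[x]_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

An *array* is a function on the *cells* $(g,y,z)\in\mathcal G\times\mathcal Y\times\mathcal Y$, non-negative unless stated otherwise. Its *mass* $\|M\|_1$ is the sum of its absolute entries. Inequalities, squares and square roots of arrays are entrywise. The $m\times k$ matrix $M^y$ obtained by fixing $y$ is a *slice*. A *line* is a row of a slice if $m\ge k$, and a column of a slice otherwise. Thus, the cells are partitioned into $mk^2/d$ lines of $d$ cells each.

A classifier and a population define the distribution $P_{gyz}=\mathbb P[G=g,Y=y,\hat Y=z]$ of the region, the true label and the predicted label. The label proportions are the two *tables*
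$$\Pi(P)_{gy}=\sum_z P_{gyz},\qquad R(P)_{gz}=\sum_y P_{gyz}.$$

Following Sabato et al. (2024), write the law of $\hat Y$ given $G=g,Y=y$ as $(1-\eta_g^y)\mathcal B^y+\eta_g^y\mathcal N_g^y$, where the baseline $\mathcal B^y$ does not depend on $g$. The *unfairness* $U(P)$ is the minimum of $\sum_{g,y}\Pi(P)_{gy}\eta_g^y$ over all such decompositions. The *minimal unfairness* $U_{\min}(P)$, which they denote $\mathrm{mindisc}_1$, is the minimum of $U(Q)$ over distributions $Q$ with the same tables as $P$.

**Definition 1** An array $T$ is *fair* if $T_{gyz}=u_{gy}v_{yz}$ for some non-negative $u,v$. We then write $T=u\otimes v$. Define
$$F(M)=\max\{\|T\|_1: T\text{ fair},\ T\le M\},$$
$$\Phi(M)=\max\{\|T\|_1: T\text{ fair},\ \Pi(T)\le\Pi(M),\ R(T)\le R(M)\}.$$

The maxima exist because the fair arrays form a closed set. Both $F$ and $\Phi$ are positively homogeneous.

**Lemma 2** For every distribution $P$, $U(P)=1-F(P)$ and $U_{\min}(P)=1-\Phi(P)$.

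**Proof** A decomposition gives the fair array $\Pi(P)_{gy}(1-\eta_g^y)\mathcal B^y(z)\le P_{gyz}$. Every fair $T\le P$ has this form, as can be seen by normalizing each $v_{y\cdot}$ to sum to one. This proves the first equality.

If $Q$ has the tables of $P$, then every fair $T\le Q$ is feasible for $\Phi(P)$. Conversely, let $T$ be feasible for $\Phi(P)$. For each $g$, row $g$ of $\Pi(P)-\Pi(T)$ and row $g$ of $R(P)-R(T)$ are non-negative and have the same sum. Adding a coupling of these rows to $T$, for each $g$, gives a distribution $Q\ge T$ with the tables of $P$. ∎

Let $\hat P$ be the empirical distribution of $n$ independent draws from $P$. We study two sample complexities. Each is the smallest $n$ for which some estimator has error at most $\epsilon$ with probability at least $2/3$, for every $P$.

| Sample complexity | The estimator observes | Target |
|---|---|---|
| $n_{\rm val}(m,k,\epsilon)$ | the $n$ triplets | $U(P)$ |
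| $n_{\rm prop}(m,k,\epsilon)$ | $\Pi(\hat P)$ and $R(\hat P)$ | $U_{\min}(P)$ |

The *error* of a test between two sets of distributions is its largest probability of a wrong answer over both sets.

## 4. Quantifying the stability of unfairness

We begin with an example. Use a single true label, so that $U_{\min}=U$, and use $d$ regions and $d$ predicted labels, indexed by $0,\dots,d-1$. For $s\in(0,1/2]$, let $\mu_0=1-s$, and let $\mu_i=s/(d-1)$ for $i\ge1$. The distribution $P_{gz}=\mu_g\mu_z$ is fair.

Let $Q$ be $P$ conditioned on avoiding the cells $(i,i)$ for $i\ge1$. A fair $T\le Q$ has $u_iv_i=0$ for each $i\ge1$, so it vanishes on $(i,0)$ or on $(0,i)$. Therefore,
$$\mathrm{TV}(P,Q)=\frac{s^2}{d-1},\qquad U(Q)\ge s(1-s). \tag{1}$$
Even with two regions and two labels, moving $0.01\%$ of the population can change the unfairness by $0.99\%$.

The example suggests comparing distributions on a square-root scale. For a real array $X$, define the *covering norm*
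$$\|X\|_{\rm c}=\min\{\|E\|_1^{1/2}: E\text{ fair},\ E\ge X^2\}.$$
It is homogeneous, and monotone in the absolute values of the entries. By rescaling, every fair array $T$ has a *balanced* factorization, in which $\sum_g u_{gy}=\sum_z v_{yz}=\|T^y\|_1^{1/2}$ for all $y$. We use the Cauchy–Schwarz inequality in the form
$$\sqrt{ab}+\sqrt{a'b'}\le\sqrt{(a+a')(b+b')}. \tag{2}$$

**Lemma 3** The covering norm satisfies the triangle inequality, and
$$\|X\|_{\rm c}^2\le d\sum_{\text{lines }\ell}\max_{\ell}X^2\le d\sum_{g,y,z}X_{gyz}^2 .$$

**Proof** Let $E=a\otimes b\ge X^2$ and $E'=a'\otimes b'\ge X'^2$ be balanced. By Eq. (2), $(a+a')\otimes(b+b')\ge(X+X')^2$. The mass of this array is
$$\sum_y\big(\|E^y\|_1^{1/2}+\|E'^y\|_1^{1/2}\big)^2\le\big(\|E\|_1^{1/2}+\|E'\|_1^{1/2}\big)^2.$$
The second claim holds because an array that is constant on each line is fair. ∎

The next lemma underlies all of our upper bounds.

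**Lemma 4** For every fair $T$ and every $X\ge0$, there is a fair $T'$ such that
$$\sqrt{T'}\le[\sqrt T-X]_+\qquad\text{and}\qquad\|T'\|_1^{1/2}\ge\|T\|_1^{1/2}-\|X\|_{\rm c}.$$

**Proof** Let $E$ attain $\|X\|_{\rm c}$, and take balanced factorizations $T=u\otimes v$ and $E=a\otimes b$. Set $T'=[u-a]_+\otimes[v-b]_+$. On a cell where $T'>0$, Eq. (2) gives $\sqrt{T'}+\sqrt E\le\sqrt T$. This proves the first claim.

In slice $y$, each factor of $T'$ has sum at least $\|T^y\|_1^{1/2}-\|E^y\|_1^{1/2}$. Hence $\|T^y\|_1^{1/2}\le\|T'^y\|_1^{1/2}+\|E^y\|_1^{1/2}$. Taking Euclidean norms over $y$ proves the second claim. ∎

**Theorem 5** For all arrays $M,M'$,
$$\sqrt{F(M)}\le\sqrt{F(M')}+\big\|[\sqrt M-\sqrt{M'}]_+\big\|_{\rm c}.$$
In particular, $|U(P)-U(Q)|\le2\sqrt{d\,\|P-Q\|_1}$ for all distributions $P,Q$.

**Proof** Apply Lemma 4 to a maximizer for $F(M)$, with $X=[\sqrt M-\sqrt{M'}]_+$. The resulting array satisfies $T'\le M'$, which gives the first claim. The second follows from Lemmas 2 and 3 and $(\sqrt p-\sqrt q)^2\le|p-q|$. ∎

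By Eq. (1), the last bound is tight up to a constant factor.

## 5. Estimating unfairness from a validation set

In Section 5.1 we bound the error of the empirical unfairness. In Section 5.2 we show that the bound is optimal.

### 5.1 A confidence interval

For $\delta\in(0,1)$, define
$$\tau=\sqrt{\frac{mk^2\ln(8d/\delta^2)}{n}} .$$

**Lemma 6** Let $X$ be a random real array, with possibly dependent entries. If $\mathbb P[nX_{gyz}^2\ge t]\le2e^{-t}$ for all cells and all $t>0$, then $\|X\|_{\rm c}\le\tau$ with probability at least $1-\delta$.

**Proof** For a line $\ell$, let $Z_\ell=[n\max_\ell X^2-\ln(2d)]_+$. A union bound gives $\mathbb P[Z_\ell\ge t]\le e^{-t}$, so $\mathbb Ee^{Z_\ell/2}\le2$. By convexity, the average $\bar Z$ over all lines also satisfies $\mathbb Ee^{\bar Z/2}\le2$. Thus, $\bar Z\le2\ln(2/\delta)$ with probability at least $1-\delta$. By Lemma 3, $n\|X\|_{\rm c}^2\le mk^2(\ln(2d)+\bar Z)$. ∎

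**Theorem 7** For every $P$, with probability at least $1-\delta$,
$$\Big|\sqrt{1-U(\hat P)}-\sqrt{1-U(P)}\Big|\le\tau,$$
and hence $|U(\hat P)-U(P)|\le2\tau$.

**Proof** Let $N$ be binomial with mean $\mu>0$. The Chernoff bound for either tail at a point $a\ge0$ is $\exp(-(a\ln(a/\mu)-a+\mu))$. Since $\ln(a/\mu)\ge2(1-\sqrt{\mu/a})$, we have $a\ln(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$. Therefore,
$$\mathbb P[(\sqrt N-\sqrt\mu)^2\ge t]\le2e^{-t}. \tag{3}$$
This also holds for $\mu=0$. Apply Lemma 6 to $X=\sqrt{\hat P}-\sqrt P$, and use Theorem 5 in both directions. ∎

Using the interval does not require calculating $U(\hat P)$ exactly. Any lower bound $u\le U(\hat P)$, such as that of Sabato et al. (2024), certifies $U(P)\ge1-(\sqrt{1-u}+\tau)^2$ with confidence $1-\delta$.

### 5.2 A matching lower bound and a sharp threshold

Define $d_*=d/\ln^4(mk)$.

**Theorem 8** For every $\eta\in(0,1/2)$ there is a $d_0$ such that the following holds. Suppose that $d_*\ge d_0$, $\epsilon\in(0,1]$, and
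$$n\le(1-\eta)\,\frac{mk^2\ln d_*}{\epsilon^2}.$$
Then every test between $U(P)\le\eta\epsilon$ and $U(P)\ge(1-\eta)\epsilon$ from $n$ triplets has error at least $1/2-\eta$.

The proof is in Appendix B. For $\epsilon=1$, it starts from the uniform distribution and deletes a vanishing fraction of the cells. If the deletions are spread over all lines, they destroy every large fair array. If they are confined to few lines, they are almost harmless. Below the threshold, each line also has many cells that are empty by chance, and a suitable choice of deletion rates makes the two cases indistinguishable.

**Theorem 9**

(a) Let $\epsilon\le c$. In the range $\ln(mk)=O(d^{1/5})$,
$$n_{\rm val}(m,k,\epsilon)=\Theta\!\left(\frac{mk^2\ln d}{\epsilon^2}\right).$$
For all $m,k\ge2$, the upper bound holds, and $n_{\rm val}\ge c\,mk^2/(\epsilon^2\ln^5(mk))$.

(b) Let $d\to\infty$ with $\ln(mk)=d^{o(1)}$, and fix $\eta\in(0,1)$. Consider testing $U(P)\le\xi$ against $U(P)\ge1-\xi$.

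- If $n\le(1-\eta)mk^2\ln d$, then for every fixed $\xi\in(0,1/2)$, every test has error at least $1/2-o(1)$.
- If $n\ge(1+\eta)mk^2\ln d$, then for some $\xi>0$ that depends only on $\eta$, comparing $U(\hat P)$ to a constant has error $o(1)$.

**Proof** (a) The upper bound follows from Theorem 7. An estimator with accuracy $\epsilon$ solves the test of Theorem 8 with $\eta=1/10$ and with $3\epsilon$ in place of $\epsilon$. Hence $n_{\rm val}\ge c\,mk^2\ln(d_*)/\epsilon^2$ if $d_*\ge d_0$. If $d_*<d_0$, then $mk^2=khd\le d_0kh\ln^4(mk)$, and we use Lemma 18 in Appendix D. This proves the bound for all $m,k$. In the range $\ln(mk)=O(d^{1/5})$, we have $d_*\ge d^{1/6}\ge d_0$ for all but finitely many pairs $(m,k)$, which gives the matching bound.

(b) Here $\ln d_*=(1-o(1))\ln d$. The first claim therefore follows from Theorem 8, applied with $\epsilon=1$ and an arbitrarily small value of its parameter $\eta$.

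For the second claim, set $\delta=1/\ln d$ and
$$\kappa=1-(1+\eta/2)^{-1/2},\qquad s=16/\kappa^2,\qquad \xi=e^{-s}\kappa^2/16.$$
For large $d$, $\tau\le1-\kappa$. If $U(P)\le\xi$, Theorem 7 gives $\sqrt{F(\hat P)}\ge\kappa-\xi>\kappa/2$ with probability at least $1-\delta$.

Now let $U(P)\ge1-\xi$. A binomial $N$ with mean $\mu$ satisfies $\mathbb Ee^{sN}\le\exp(\mu e^s)$. Since $s\ge1$, it follows that $\mathbb P[N\ge e^s\mu+t/s]\le e^{-t}$. As $[\sqrt a-\sqrt b]_+^2\le[a-b]_+$, Lemma 6 applies to $X=\sqrt s\,[\sqrt{\hat P}-\sqrt{e^sP}]_+$. By Theorem 5, with probability at least $1-\delta$,
$$\sqrt{F(\hat P)}\le\sqrt{e^sF(P)}+\tau/\sqrt s\le\kappa/2. \qquad∎$$

## 6. Estimating the minimal unfairness from label proportions

A fair array is supported on one rectangle of regions and predicted labels for each true label. The table $R$ superimposes these rectangles. The difficult case is when they overlap heavily, and yet each contains a matching of entries that no other rectangle covers. Such entries are rarely sampled, but they constrain the entire rectangle. Section 6.1 defines the parameter that measures this effect and states the result. Sections 6.2 and 6.3 give the two bounds.

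### 6.1 A characterization by induced matchings

**Definition 10** An *RS system* is a family $H_1,\dots,H_t$ of non-empty matchings between $m'$ rows and $k'$ columns, such that for $i\ne j$, no edge of $H_j$ has both of its endpoints covered by $H_i$. Its *overlap* is $\sum_i|H_i|^2/(m'k')$. Let $\Lambda(m,k)$ be the largest overlap of an RS system with $m'\le m$, $k'\le k$ and $t\le k$.

The overlap is the average number of rectangles, among those spanned by the matchings, that cover a row–column pair. We have
$$d\,e^{-C\sqrt{\ln d}}\le\Lambda(m,d)\le\Lambda(m,k)\le d. \tag{4}$$
The last inequality holds because $|H_i|\le d$ and the matchings are disjoint.

The first inequality is the classical construction of Ruzsa and Szemerédi (1978). It is trivial for $d=2$, so let $t=\lfloor d/3\rfloor\ge1$. By Behrend (1946), there is a set $S\subseteq\{1,\dots,t\}$ of size at least $te^{-C\sqrt{\ln t}}$ with no three-term arithmetic progression. The matchings $H_i=\{(i+a,i+2a):a\in S\}$, for $i\le t$, form an RS system on $2t$ rows and $3t$ columns. Its overlap is $|S|^2/(6t)$.

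**Theorem 11** For all $m,k\ge2$ and $\epsilon\le c$,
$$\frac{c\,mk\,\Lambda(m,d)}{\epsilon^2\ln^6(mk)}\ \le\ n_{\rm prop}(m,k,\epsilon)\ \le\ \frac{C\,mk}{\epsilon^2}\min\big\{d,\ \Lambda(m,k)\ln^9(mk/\epsilon)\big\}.$$
Thus, up to logarithmic factors, $n_{\rm prop}$ is $mk\,d^{1-o(1)}/\epsilon^2$ for all $m,k$, and it is $mk\,\Lambda(m,k)/\epsilon^2$ for $m\ge k$.

To compare with the usual Ruzsa–Szemerédi problem, let $\mathrm{rs}(k)\,k^2$ be the largest number of edges in an RS system with at most $k$ rows, $k$ columns and $k$ matchings. Ruzsa and Szemerédi proved that $\mathrm{rs}(k)\to0$. To our knowledge, its order remains open. We have
$$\mathrm{rs}(k)^2\le\Lambda(k,k)/k\le\mathrm{rs}(k)^{1/2}.$$
The first inequality is Cauchy–Schwarz. For the second, a system of overlap $\Lambda$ has $\min\{m',k'\}\ge\Lambda$, and it has at least $\Lambda m'k'/\min\{m',k'\}\ge\Lambda^2$ edges.

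Consequently, for $m=k$ and a small fixed $\epsilon$, the ratio $n_{\rm val}/n_{\rm prop}$ grows faster than every power of $\ln k$ if and only if $1/\mathrm{rs}(k)$ does.

### 6.2 Upper-bounding the estimation error

We first show that lightly covered entries have a small covering norm unless they contain a large RS system.

**Lemma 12** Let $A_y\times B_y\subseteq\mathcal G\times\mathcal Y$ be a rectangle for each $y\in\mathcal Y$, and let $r\ge1$. Let $I$ be the indicator of the cells $(g,y,z)$ such that $(g,z)$ lies in $A_y\times B_y$ and in at most $r$ of the rectangles in total. Then
$$\|I\|_{\rm c}\le16\log_2(4mk)\sqrt{r\,mk\,\Lambda(m,k)}.$$

**Proof** View the slice $I^y$ as a bipartite graph. For each $j\ge0$, choose a largest family of vertex-disjoint stars in this graph, each with a region as its center and $2^j$ labels as its leaves. Let $Z_{yj}$ be the set of centers, and let $\nu_{yj}=|Z_{yj}|$. Then $\nu_{yj}$ is non-increasing in $j$, and it is zero when $2^j>k$. We claim that
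$$2^j\sum_y\nu_{yj}^2\le64\,r\,mk\,\Lambda(m,k). \tag{5}$$

Assume $2^j\le k$. Choose a uniformly random set of $k'=\lceil k/2^j\rceil\le2k/2^j$ columns. Each star has a leaf in this set with probability at least $1-1/e\ge1/2$. If it does, select one edge leading to such a leaf. Independently, activate each $y$ with probability $1/(2r)$. For an active $y$, let $H_y$ consist of its selected edges that lie in no other active rectangle. For an inactive $y$, let $H_y=\emptyset$.

The non-empty sets $H_y$ form an RS system on $m$ rows and $k'$ columns. Given that $y$ is active, a selected edge is retained with probability at least $1/2$, so the conditional mean of $|H_y|$ is at least $\nu_{yj}/4$. By Jensen's inequality,
$$\frac1{32r}\sum_y\nu_{yj}^2\le\mathbb E\sum_y|H_y|^2\le mk'\Lambda(m,k).$$
This proves Eq. (5).

We now cover the graphs by rectangles. Let $A=Z_{yj}\setminus Z_{y,j+1}$. By maximality, each $g\in A$ has fewer than $2^{j+1}$ neighbors outside the leaves of family $j+1$. Hence the neighborhood of $A$ has size at most $2^{j+1}(\nu_{y,j+1}+\nu_{yj})$. All edges at $A$ therefore lie in one rectangle of size at most $4\cdot2^j\nu_{yj}^2$. For $0\le j\le\log_2k$, these rectangles together cover all edges at $Z_{y0}$.

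Repeat the construction with labels as centers, using the same maximum matching for $j=0$. Eq. (5) holds again, by sampling rows instead of columns. Every edge touches the maximum matching, so every edge is now covered.

For a fixed $j$ and a fixed type of center, the indicator of the rectangles, one per slice, is a fair array. By Eq. (5), its mass is at most $256\,r\,mk\,\Lambda(m,k)$. Its covering norm is at most the square root of its mass. There are at most $\log_2(4mk)$ such arrays, and their sum dominates $I$. The triangle inequality completes the proof. ∎

**Theorem 13** For every $P$,
$$\mathbb E\,|U_{\min}(\hat P)-U_{\min}(P)|\le\sqrt{\frac{mk}{n}}\cdot\min\Big\{3\sqrt d,\ C\sqrt{\Lambda(m,k)\ln^9(nmk)}\Big\}.$$

**Proof** Let $(Q,Q')$ be $(P,\hat P)$ or $(\hat P,P)$, and let $x_{gz}=\big|\sqrt{R(P)_{gz}}-\sqrt{R(\hat P)_{gz}}\big|$. Let $T$ be feasible for $\Phi(Q)$. Define $\sigma_{gyz}=\sqrt{T_{gyz}/R(T)_{gz}}$, with $0/0=0$, so that $\sum_y\sigma_{gyz}^2\le1$.

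Apply Lemma 4 with $X_{gyz}=x_{gz}\sigma_{gyz}$. It gives a fair $T'\le T$ with
$$\sqrt{T'_{gyz}}\le\sigma_{gyz}\Big[\sqrt{R(T)_{gz}}-x_{gz}\Big]_+\le\sigma_{gyz}\sqrt{R(Q')_{gz}}.$$
Thus $R(T')\le R(Q')$ and $\Pi(T')\le\Pi(Q)$. Scaling down the rows of each slice preserves fairness, and enforces $\Pi(T')\le\Pi(Q')$ at a loss of at most $\|\Pi(P)-\Pi(\hat P)\|_1$ in mass. Since $\|T\|_1\le1$, we conclude that
$$\Phi(Q')\ge\|T\|_1-2\|X\|_{\rm c}-\|\Pi(P)-\Pi(\hat P)\|_1. \tag{6}$$
The last term has mean at most $\sqrt{mk/n}$.

For the first bound, let $T$ attain $\Phi(Q)$. By Lemma 3, $\|X\|_{\rm c}^2\le d\sum_{g,z}x_{gz}^2$. Moreover, $\mathbb Ex_{gz}^2\le1/n$, since $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$. Using Eq. (6) in both directions gives the bound $3\sqrt{mkd/n}$.

For the second bound, write a maximizer as $u\otimes v$, where each $v_{y\cdot}$ sums to one. All entries of $u$ and $v$ are then at most one. Let $T$ be obtained by zeroing the entries of $u$ and $v$ that are below $1/(nmk)$. This loses at most $2/n$ in mass. The remaining entries fall in $O(J)$ ranges of the form $(2^{-i-1},2^{-i}]$, where $J=\ln(nmk)$.

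Fix a pair of ranges. Let $A_y$ be the set of regions with $u_{gy}$ in the first range, and let $B_y$ be the set of labels with $v_{yz}$ in the second. On all of these rectangles, the values of $T$ are within a factor of $4$ of each other. Hence, if $(g,z)\in A_y\times B_y$ lies in exactly $r'$ of the rectangles, then $\sigma_{gyz}^2\le4/r'$.

Round $r'$ up to a power of two, $r$, and sum over $r$ and over the pairs of ranges. This shows that $\sigma$ is dominated by a sum of $O(J^3)$ arrays of the form $\sqrt{8/r}\,I$, with $I$ as in Lemma 12. Therefore,
$$\|X\|_{\rm c}\le\max_{g,z}x_{gz}\cdot\|\sigma\|_{\rm c}\le\max_{g,z}x_{gz}\cdot CJ^4\sqrt{mk\,\Lambda(m,k)}.$$
By Eq. (3), $\mathbb E\max x_{gz}^2\le\ln(2emk)/n$. Using Eq. (6) in both directions gives the second bound. ∎

### 6.3 Lower-bounding the sample size

The lower bound holds even if the auditor sees the individual records behind the proportions.

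**Theorem 14** Suppose that $\Lambda(m,d)\ge C\ln^2(mk)$, $\epsilon\in(0,1]$, and
$$n\le\frac{c\,mk\,\Lambda(m,d)}{\epsilon^2\ln^4(mk)}.$$
Then every test between $U(P)\le\epsilon/1000$ and $U_{\min}(P)\ge\epsilon/30$ from $n$ triplets has error at least $0.4$.

The proof is in Appendix C. We can now complete the characterization.

**Proof** [of Theorem 11] The upper bound follows from Theorem 13 and Markov's inequality. Since $U_{\min}\le U$, an estimator of $U_{\min}$ with accuracy $\epsilon$ solves the test of Theorem 14 with $100\epsilon$ in place of $\epsilon$. This gives the lower bound when $\Lambda(m,d)\ge C\ln^2(mk)$. Otherwise, Eq. (4) gives $d=O(\ln^3(mk))$. Then $mk\,\Lambda(m,d)=O(h\ln^5(mk))$, and the bound follows from Lemma 18. ∎

## 7. Discussion

Unfairness was designed to be sensitive to rare predictions, and our results give the statistical cost of this sensitivity. With a validation set, the empirical value is rate-optimal over a wide range of $m$ and $k$, and no bias correction can lower the threshold. With label proportions, the required sample is much larger than the size of the tables suggests.

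The proofs of Theorems 7, 8 and 9(b) also apply to a single slice, with $mk$ in place of $mk^2$. They then give the threshold $mk\ln d$ for the index of Rudas et al. (1994) in a two-way table.

The upper bounds hold for all table sizes, but the threshold is asymptotic, and we have not optimized $d_0$. When one of $m,k$ is exponentially larger than the other, as for binary classifiers with many regions, we determine $n_{\rm val}$ only up to logarithmic factors. For $m<k$, a factor of $d^{o(1)}$ remains in $n_{\rm prop}$. Our results concern information, and do not address the cost of calculating the estimators.

## Appendix A. Tools for the lower bounds

Both lower bounds use the following pair of random variables.

**Lemma 15** For every integer $D\ge1$ and every $L\ge2$, there are finitely supported random variables $\theta^0,\theta^1\in[0,LD^2]$ with the same first $D$ moments, such that $\theta^1\ge1$ always and $\mathbb P[\theta^0\ne0]\le7/L$.

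**Proof** Let $x_0=1$, and let $x_j=Lj^2$ for $1\le j\le D$. By Lagrange interpolation, every polynomial $f$ of degree at most $D$ satisfies
$$f(0)=\sum_{j=0}^Dw_jf(x_j),\qquad w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$
We have $w_0>0$ and $\sum_jw_j=1$. For $j\ge1$,
$$|w_j|=\frac1{Lj^2-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac4{Lj^2}.$$
Hence $s:=\sum_j[-w_j]_+\le7/L$. Let $\theta^1=x_j$ with probability $[w_j]_+/(1+s)$. Let $\theta^0=x_j$ with probability $[-w_j]_+/(1+s)$, and let $\theta^0=0$ with probability $1/(1+s)$. The interpolation identity states that the moments agree. ∎

The next two lemmas are standard.

**Lemma 16** Let $Q_x$ be distributions on a countable set, indexed by a subset of $[-1,1]$, and let $Q_*$ have full support. Suppose that
$$\sum_\omega \frac{Q_x(\omega)Q_{x'}(\omega)}{Q_*(\omega)}=\sum_{j\ge0}\beta_j(xx')^j,\qquad 0\le\beta_j\le\frac1{j!}.$$
If finitely supported random indices $X^0,X^1$ have the same first $D\ge1$ moments, then $\mathrm{TV}(\mathbb EQ_{X^0},\mathbb EQ_{X^1})\le(D!)^{-1/2}$.

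**Proof** By Cauchy–Schwarz,
$$4\,\mathrm{TV}^2\le\sum_\omega\frac{(\mathbb EQ_{X^0}(\omega)-\mathbb EQ_{X^1}(\omega))^2}{Q_*(\omega)}=\sum_j\beta_j\big(\mathbb E(X^0)^j-\mathbb E(X^1)^j\big)^2\le\sum_{j>D}\frac4{j!}\le\frac4{D!}.\qquad∎$$

**Lemma 17** For $i\in\{0,1\}$, let $M^i$ be a random array, and let $\mathcal H^i$ be a set of distributions, with $\mathcal H^0\cap\mathcal H^1=\emptyset$. Let $\mathcal L^i$ be the law of an array of counts that, given $M^i$, are independent Poisson variables with means $\lambda M^i$. Suppose that for each $i$, with probability at least $1-\delta$, both $\lambda\|M^i\|_1\ge\bar n$ and $M^i/\|M^i\|_1\in\mathcal H^i$ hold. If $n\le\bar n-\bar n^{2/3}$, then every test between $\mathcal H^0$ and $\mathcal H^1$ from $n$ triplets has error at least
$$\tfrac12-\tfrac12\mathrm{TV}(\mathcal L^0,\mathcal L^1)-\delta-\bar n^{-1/3}.$$

**Proof** List the counted triplets in a uniformly random order. Given $M^i$ and their number, they are independent draws from $M^i/\|M^i\|_1$. If $\lambda\|M^i\|_1\ge\bar n$, then by Chebyshev's inequality there are fewer than $n$ of them with probability at most $\bar n^{-1/3}$. Running a test with error $\alpha$ on the first $n$ therefore identifies $i$ with error at most $\alpha+\delta+\bar n^{-1/3}$, for each $i$. The sum of these two errors is at least $1-\mathrm{TV}(\mathcal L^0,\mathcal L^1)$. ∎

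Below, we set $D=\lceil4\ln(mk)\rceil\le5\ln(mk)$. For large $mk$, we have $D!\ge e^D$, so the bound of Lemma 16 is at most $(mk)^{-2}$. We also use the identity
$$\sum_{j\ge0}\frac{\mathrm{Poi}_a(j)\,\mathrm{Poi}_b(j)}{\mathrm{Poi}_\lambda(j)}=\exp\!\Big(\frac{(a-\lambda)(b-\lambda)}\lambda\Big). \tag{7}$$

## Appendix B. Proof of Theorem 8

Set
$$\gamma=\frac\eta4,\qquad K=\frac3{\gamma^2},\qquad L=\frac{70}{\eta^2},\qquad\rho=\frac{KLD^2}d,\qquad\lambda=\frac{(1-\eta/2)\ln d_*}{\epsilon^2}.$$
In this proof, $o(1)$ refers to $d_*\to\infty$ with $\eta$ fixed, uniformly in $m,k,\epsilon$. In particular, $\rho=o(1)$.

**The two priors.** For $i\in\{0,1\}$, each line draws an independent copy $\theta$ of $\theta^i$. Each of its cells is then *marked* independently with probability $K\theta/d\le\rho$. Let $M^i$ equal $1-\epsilon$ on marked cells and $1$ elsewhere. By Markov's inequality, with probability $1-o(1)$ at most a $\gamma$ fraction of the cells are marked. In this case,
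$$(1-\gamma\epsilon)mk^2\le\|M^i\|_1\le mk^2. \tag{8}$$

**The array $M^0$ is almost fair.** Except with probability $7/(L\eta)=\eta/10$, at most an $\eta$ fraction of the lines have $\theta\ne0$. The array that equals $1-\epsilon$ on these lines and $1$ elsewhere is fair, and it is dominated by $M^0$. Its mass is at least $(1-\eta\epsilon)mk^2$. Hence $U(M^0/\|M^0\|_1)\le\eta\epsilon$.

**The array $M^1$ is unfair.** Given the values $\theta$, the cells are marked independently, each with probability at least $K/d$. A submatrix of a slice with at least $\gamma m$ rows and $\gamma k$ columns is therefore unmarked with probability at most $\exp(-\gamma^2mkK/d)=e^{-3h}$. There are at most $k4^h$ such submatrices. Thus, with probability $1-o(1)$, each of them contains a marked cell. Assume that this holds.

Consider a slice $(u_gv_z)$ of a fair array dominated by $M^1$. Its entries are at most one, so after rescaling, all entries of $u$ and $v$ lie in $[0,1]$. Let $1-a$ be the $\lceil\gamma m\rceil$-th largest entry of $u$, and let $1-b$ be the $\lceil\gamma k\rceil$-th largest entry of $v$. The submatrix indexed by these largest entries contains a marked cell. Hence $(1-a)(1-b)\le1-\epsilon$.

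The averages of $u$ and $v$ satisfy $\bar u\le1-(1-\gamma)a$ and $\bar v\le1-(1-\gamma)b$. Therefore,
$$1-\bar u\bar v\ge(1-\gamma)(a+b)-(1-\gamma)^2ab\ge(1-\gamma)(a+b-ab)\ge(1-\gamma)\epsilon.$$
Summing over slices gives $F(M^1)\le(1-(1-\gamma)\epsilon)mk^2$. Together with Eq. (8), this yields $U(M^1/\|M^1\|_1)\ge(1-2\gamma)\epsilon\ge(1-\eta)\epsilon$.

**The samples are indistinguishable.** Under $\mathcal L^i$, different lines are independent. Given $x=\theta/(LD^2)$, the counts in a line have the law
$$Q_x=\big((1-\rho x)\,\mathrm{Poi}_\lambda+\rho x\,\mathrm{Poi}_{(1-\epsilon)\lambda}\big)^{\otimes d}.$$
Take $Q_*=Q_0$. By Eq. (7), the sum in Lemma 16 equals $(1+\rho^2\chi\,xx')^d$, where $\chi=e^{\lambda\epsilon^2}-1\le d_*^{1-\eta/2}$. Its coefficients satisfy $\beta_j\le(d\rho^2\chi)^j/j!$, and
$$d\rho^2\chi\le625K^2L^2d_*^{-\eta/2}=o(1).$$
Lemma 16 thus applies. Summing over the $mk^2/d$ lines gives $\mathrm{TV}(\mathcal L^0,\mathcal L^1)\le1/d$.

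Lastly, let $\bar n=(1-3\eta/4)mk^2\ln(d_*)/\epsilon^2$. Eq. (8) implies $\lambda\|M^i\|_1\ge\bar n$, and $n\le\bar n-\bar n^{2/3}$ for large $d_*$. By Lemma 17, every test has error at least $1/2-\eta/10-o(1)$. ∎

## Appendix C. Proof of Theorem 14

Write $\Lambda=\Lambda(m,d)$. Since $d\ge\Lambda\ge C\ln^2(mk)$, we may assume that $d$ exceeds any given constant. Let $m_0=\lfloor m/3\rfloor\ge m/4$.

Take an RS system that attains $\Lambda$. It has $t\le d\le m$ matchings. If $t>m_0$, keep only the $m_0$ largest ones, which retains at least a quarter of the overlap. If $m'>m_0$, keep a random set of $m_0$ rows. By Jensen's inequality, this retains in expectation at least an $m_0/m'\ge1/4$ fraction of the overlap. After discarding empty matchings, we obtain a system $H_1,\dots,H_t$ with $m',t\le m_0$, with $k',t\le d$, and with overlap at least $\Lambda/16$.

**The rectangles.** Fix three disjoint sets of $m_0$ regions, called *main regions*, *anchors* and *tags*. Fix $\lfloor k/d\rfloor$ disjoint *blocks* of $d$ labels. Replace each row of the system by $p=\lfloor m_0/m'\rfloor$ main regions. In each block $b$, replace each column by $q=\lfloor d/k'\rfloor$ predicted labels, and assign to each matching $H_j$ its own true label $y=(b,j)$ in that block.

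For $y=(b,j)$, let $A_y$ be the set of regions that replace the rows of $H_j$, and let $B_y$ be the set of labels in block $b$ that replace its columns. Put $N_y=|A_y||B_y|=pq|H_j|^2$. Then
$$N:=\sum_yN_y\ge\Big\lfloor\frac kd\Big\rfloor\cdot pm'\cdot qk'\cdot\frac\Lambda{16}\ge\frac{mk\Lambda}{512}.$$

Call a cell $(g,y,z)$ with $(g,z)\in A_y\times B_y$ *private* if $(g,z)$ replaces an edge of $H_j$. By Definition 10, such a pair $(g,z)$ lies in no other rectangle $A_{y'}\times B_{y'}$. In particular, there are at most $mk$ private cells. Among the private cells of $y$, each $g\in A_y$ appears $q$ times and each $z\in B_y$ appears $p$ times.

**The two priors.** Assign a distinct anchor $a_j$ to each $H_j$. Assign to each block a non-empty set of tags $W_b$, such that $|W_b\setminus W_{b'}|\ge m_0/8$ whenever $b\ne b'$. For a single block, take all tags. Otherwise, by Hoeffding's inequality, uniformly random subsets fail with probability at most $k^2e^{-m_0/32}<1$.

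Define a fair array $M_*$ as follows. For $y=(b,j)$ and $z\in B_y$,
$$(M_*)_{gyz}=\begin{cases}1&g\in A_y,\\ |A_y|&g=a_j,\\ |A_y|/|W_b|&g\in W_b.\end{cases}$$
All other entries are zero. Each of the three cases contributes mass $N_y$ to the slice, so $\|M_*\|_1=3N$.

Let $L=7000$. To obtain $M^i$ from $M_*$, set each private cell to $1+\epsilon(\theta-1)$, using an independent copy $\theta$ of $\theta^i$. Let $\Delta_y$ be the total absolute change in slice $y$. If $C$ is large enough, then
$$\Delta:=\sum_y\Delta_y\le\epsilon LD^2mk\le\epsilon N/1000.$$

**The array $M^1$ is almost fair.** Since $\theta^1\ge1$, we have $M^1\ge M_*$. Hence $U(M^1/\|M^1\|_1)\le\Delta/(3N)\le\epsilon/1000$.

**The tables of $M^0$ certify unfairness.** Let $f_y$ be the fraction of the private cells of $y$ that have $\theta=0$. By Markov's inequality, $\sum_yf_yN_y\ge0.9N$ with probability at least $0.99$.

Let $\Pi,R$ be the tables of $M^0$. Let $u\otimes v$ be feasible for $\Phi(M^0)$, with each $v_{y\cdot}$ summing to one. Then $u_{gy}\le\Pi_{gy}$ and $u_{gy}v_{yz}\le R_{gz}$. Unused true labels carry no mass. We claim that for each $y=(b,j)$,
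$$\sum_gu_{gy}\le(3-\epsilon f_y/8)N_y+\Delta_y. \tag{9}$$
The main regions contribute at most $N_y+\Delta_y$ to this sum. The anchor and the tags each contribute at most $N_y$. There are two cases.

First, suppose that $v_{yz}>0$ for some $z$ outside block $b$. If $z$ lies in a block $b'$, then $R_{gz}=0$ for all $g\in W_b\setminus W_{b'}$. If $z$ lies in no block, then $R_{gz}=0$ for all $g$. In either case, $u_{gy}=0$ on at least an eighth of $W_b$. The tags then contribute at most $7N_y/8$, and Eq. (9) holds.

Second, suppose that $v_{y\cdot}$ is supported in block $b$. Write the contribution of the anchor as $(1-\alpha)N_y$. We may assume $\alpha<1$, since otherwise Eq. (9) holds. Within block $b$, $R_{a_jz}$ equals $|A_y|$ on $B_y$ and is zero elsewhere. Hence $v_{y\cdot}$ is supported on $B_y$, and the numbers
$$\psi_z=(1-\alpha)|B_y|\,v_{yz}\qquad(z\in B_y)$$
lie in $[0,1]$ and have average $1-\alpha$. For $g\in A_y$, let $\phi_g=\min\{1,u_{gy}/|B_y|\}$, and let $\bar\phi$ be the average of these numbers.

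On a private cell with $\theta=0$, we have $\phi_g\psi_z\le u_{gy}v_{yz}\le R_{gz}=1-\epsilon$. Thus $(1-\phi_g)+(1-\psi_z)\ge\epsilon$. Averaging over all private cells of $y$ gives
$$(1-\bar\phi)+\alpha\ge\epsilon f_y.$$
The main regions contribute at most
$$\sum_{g\in A_y}\big(|B_y|\phi_g+[\Pi_{gy}-|B_y|]_+\big)\le\bar\phi N_y+\Delta_y.$$
Adding the anchor and the tags gives a total of at most $(3-\epsilon f_y)N_y+\Delta_y$. This proves Eq. (9).

Summing over $y$, we get $\Phi(M^0)\le3N-0.9\epsilon N/8+\Delta$. Since $\|M^0\|_1$ is within $\Delta$ of $3N$,
$$U_{\min}(M^0/\|M^0\|_1)\ge\frac{0.9\epsilon N/8-2\Delta}{3N+\Delta}>\frac\epsilon{30}.$$

**The samples are indistinguishable.** Let $\lambda=(\epsilon LD^2)^{-2}$. Under $\mathcal L^i$, the cells are independent, and only the private cells depend on $i$. Given $x=(\theta-1)/(LD^2)\in[-1,1]$, the count in a private cell has the law $Q_x=\mathrm{Poi}_{\lambda+\sqrt\lambda\,x}$. By Eq. (7), with $Q_*=\mathrm{Poi}_\lambda$, the sum in Lemma 16 equals $e^{xx'}$. Summing over the private cells gives $\mathrm{TV}(\mathcal L^0,\mathcal L^1)\le1/(mk)$.

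Apply Lemma 17 with $\delta=0.01$ and $\bar n=2\lambda N$, which tends to infinity with $mk$. Every test with $n\le\lambda N$ has error at least $0.4$. Since $\lambda N\ge c\,mk\Lambda/(\epsilon^2\ln^4(mk))$, the theorem follows. ∎

## Appendix D. Very unequal numbers of regions and labels

**Lemma 18** For all $m,k\ge2$ and $\epsilon\le c$,
$$n_{\rm prop}(m,k,\epsilon)\ge\frac{c\,h}{\epsilon^2\ln h},\qquad n_{\rm val}(m,k,\epsilon)\ge\frac{c\,kh}{\epsilon^2\ln h}.$$

**Proof** We use the following case of the lower bound of Canonne et al. (2022, Theorem 1.1 and Corollary 3.2 of the arXiv version). Let $\Delta$ be the total variation distance of an unknown distribution $p$ on $K\ge2$ points from the uniform distribution. For $\epsilon\le c$, distinguishing $\Delta\le\epsilon$ from $\Delta\ge10\epsilon$ with probability $4/5$ requires $\Omega(K/(\epsilon^2\ln K))$ samples.

Let $t\in\{1,k\}$, and let $p$ be a distribution on pairs $(y,j)\in\{1,\dots,t\}\times\{1,\dots,h\}$. Draw a fair bit. Then draw $(y,j)$ uniformly if the bit is $0$, and from $p$ if it is $1$. Use $y$ as the true label. If $m\ge k$, use $j$ as the region and the bit as the prediction, and otherwise exchange these two roles. Call the resulting distribution $P$. Let $P_0,P_1$ be its two halves, so that $\Delta=\|P_0-P_1\|_1$. Let $\Delta_Y\le\Delta$ be the total variation distance of the $y$-marginal of $p$ from uniform.

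The array with both halves equal to $\min\{P_0,P_1\}$ is fair, so $U(P)\le\Delta$. Conversely, let $T$ attain $F(P)$. Its halves $T_0,T_1$ are proportional within each slice, so
$$\|T_0-T_1\|_1=\sum_y\big|\,\|T_0^y\|_1-\|T_1^y\|_1\big|\le\Delta_Y+U(P).$$
Since $\Delta\le U(P)+\|T_0-T_1\|_1$, we obtain
$$\Delta\le2U(P)+\Delta_Y\le3\Delta.$$
Estimates of $U(P)$ and $\Delta_Y$ with accuracy $\epsilon$ therefore distinguish $\Delta\le\epsilon$ from $\Delta\ge10\epsilon$. Taking medians of a constant number of repetitions gives the required confidence.

For $t=1$, we have $\Delta_Y=0$ and $U_{\min}(P)=U(P)$. Hence both sample complexities are $\Omega(h/(\epsilon^2\ln h))$. For $t=k$, the empirical marginal estimates $\Delta_Y$ from $O(k/\epsilon^2)$ samples. Since $\ln(kh)\le2\ln h$, it follows that
$$n_{\rm val}+k/\epsilon^2=\Omega\big(kh/(\epsilon^2\ln h)\big).$$
This proves the second bound when $h$ exceeds an absolute constant. Otherwise, $k\le h$ is bounded, and the case $t=1$ suffices. ∎
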